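\documentclass[onecolumn,conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Optimal Trade-off between Bit-Stream Length and Width in Binary and Stochastic Computing-based Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary neural networks (BNNs) and stochastic computing-based neural networks (SCNNs) replace each real weight by $M$ bits of equal significance. Both become universal approximators as $M$ grows. Hardware needs $M$ to be small, and a common remedy for the lost accuracy is to add neurons.

We determine how many neurons this takes, for networks with $n$ binary inputs and one hidden layer. Up to polynomial factors, the width needed to reproduce a real-weight network on every input is $e^{\Theta(n/M^2)}$ for BNNs and $e^{\Theta(n/M)}$ for SCNNs. The upper bounds allow arbitrary real hidden weights in the given network. The lower bounds hold when that network is a single neuron, even if the approximating network has arbitrary activation functions and unbounded real output weights. Polynomial energy is therefore possible exactly when $M=\Omega(\sqrt{n/\log n})$ for BNNs and $M=\Omega(n/\log n)$ for SCNNs. Below these thresholds we also find the optimal mean squared error of $N$ neurons on random inputs. It has order $1/(M\sqrt{\log N})$ for BNNs and $1/\sqrt{M\log N}$ for SCNNs.
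\end{abstract}

\section{Introduction}

Much of the energy of neural network inference is spent on storing weights and multiplying by them. Binary neural networks (BNNs) \cite{binaryconnect} and stochastic computing-based neural networks (SCNNs) \cite{browncard,scdcnn} reduce this cost by using single-bit operands, so that an inner product needs only XNOR gates and a counter. The price is a loss of precision. Designers often compensate by making the layers wider \cite{wrpn}.

Wang et al.\ \cite{wang} studied both kinds of networks in an ideal form, with one hidden layer, exact activations and an exact output layer. They established universal approximation in the limit where the number $M$ of bits per input tends to infinity. For a network with $n$ inputs, $N$ neurons and pre-scaled weights, they gave the sufficient length $M>(n+1)^2N^2/(\epsilon^2\delta)$ for error $\epsilon$ and failure probability $\delta$. They also argued that a BNN and an SCNN with the same $M$ have the same energy complexity, of order $nMN$.

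Their work leaves the central quantitative questions open. How short can the bit-streams be, if the network may be redesigned and widened? When the streams are shorter than that, how much accuracy can additional neurons recover? Are the answers the same for BNNs and SCNNs?

We answer these questions with matching upper and lower bounds, summarized below. The first two rows concern the error on every input. The last row concerns the mean squared error in approximating a regular neuron (Definition~1) by $N$ neurons, for $N$ between a fixed power of $n$ and the width in the first row.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & BNN & SCNN\\
\midrule
Width needed, up to polynomial factors & $e^{\Theta(n/M^2)}$ & $e^{\Theta(n/M)}$\\
Shortest streams allowing polynomial energy & $\Theta(\sqrt{n/\log n})$ & $\Theta(n/\log n)$\\
Mean squared error with $N$ neurons & $\Theta\big(1/(M\sqrt{\log N})\big)$ & $\Theta\big(1/\sqrt{M\log N}\big)$\\
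\bottomrule
\end{tabular}
\end{center}

The critical length depends only on the number of inputs. It is independent of the accuracy, of the size of the given network, and of the range of its hidden weights. The lower bound for BNNs applies to every format in which each neuron uses few distinct weight values. In positional notation, about $\frac12\log_2 n$ bits per weight are thus necessary and sufficient.

The proofs use sinusoids as the link between real and low-precision networks. On binary inputs only the phases of a sinusoid matter, and phases can be rounded without bias at a known cost. This gives the upper bounds. For the lower bounds, a low-precision neuron is unchanged when two inputs of equal weight are exchanged. We construct one pairing of the inputs on which every neuron has many such symmetries and a suitable sinusoid does not. The symmetries commute, which lets us rule out cancellations between arbitrarily large output weights.

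\section{Background and Related Work}

\subsection{Stochastic Computing and SCNNs}

In the bipolar format, a number in $[-1,1]$ is the mean of a stream of independent, identically distributed signs, and an XNOR gate multiplies two streams \cite{browncard}. A stream of length $M$ has noise of order $1/\sqrt M$, whereas $M$ freely chosen signs resolve steps of order $1/M$. This familiar comparison concerns one number. It does not bound the error of a wide network, which might average the noise away.

\subsection{Binary Neural Networks and Threshold Circuits}

Every threshold function of $n$ bits has integer weights of size $2^{O(n\log n)}$ \cite{muroga}, and some require this size \cite{hastad}. Much smaller weights suffice if a fraction of the inputs may be misclassified \cite{ddfs}.

The closest predecessor of our upper bound is the theorem of Goldmann, H{\aa}stad and Razborov \cite{ghr}. It simulates any threshold gate by a depth-two circuit with polynomial size and polynomial weights, and it was later made constructive and more efficient \cite{gk,am}. These works treat all polynomial weights alike. We find the smallest weights for which such a simulation remains possible, and the size required below that point.

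\subsection{Universal Approximation with Limited Precision}

Real networks with one hidden layer are universal approximators \cite{cybenko}, with dimension-free rates for functions of bounded variation norm \cite{barron}. Approximation rates for quantized and one-bit networks appear in \cite{ding,gunturk}. The exchange of depth for precision is studied in \cite{ou,soltanalian}. To our knowledge, matching bounds for the exchange of width for precision were not known.

We borrow several ideas. Lemma~1 is the sampling argument of Maurey and Barron \cite{barron}. The rounding of phases in Lemma~2 parallels the probabilistic interpolation of rotation angles in quantum circuits \cite{koczor}. Averaging over symmetries goes back to Minsky and Papert \cite{minsky}, and random restrictions were used against unbounded output weights by Krause and Pudl\'ak \cite{kp}.

\section{Neural Networks of Interest}

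Inputs are $x\in\{-1,1\}^n$ with $n\ge2$. Real inputs are discussed in Section~5.2. Let $H(z)=1$ for $z\ge0$ and $H(z)=0$ otherwise. Inner products and norms of functions of $x$ refer to the uniform distribution. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

\begin{definition}
A \emph{real network of output weight $V$} is a function
\[
G(x)=\sum_{j}\alpha_j\,\sigma_j(w_j\cdot x+b_j),\qquad \sum_j|\alpha_j|\le V,
\]
where $w_j\in\mathbb R^n$ and $b_j\in\mathbb R$ are arbitrary and each $\sigma_j:\mathbb R\to[0,1]$ is nondecreasing. A \emph{threshold neuron} is a function $H(w\cdot x-\theta)$. It is \emph{regular} if it can be written with $\|w\|_\infty\le1$ and $\|w\|_2\ge\sqrt n/2$.
\end{definition}

\begin{definition}
Consider a network with $N\ge1$ hidden neurons,
\begin{equation}\label{eq:net}
F(x)=\sum_{j=1}^N\alpha_j\,\phi_j\Big(\sum_{i=1}^n W_{ji}x_i+b_j\Big),
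\end{equation}
with arbitrary real $\alpha_j,b_j$ and arbitrary functions $\phi_j:\mathbb R\to\mathbb R$.
\begin{itemize}
\item It is a \emph{$q$-level network}, $q\ge2$, if each vector $W_j$ has at most $q$ distinct entries. The values may differ between neurons.
\item It is a \emph{BNN with stream length $M$} if each $W_{ji}$ is a sum of $M$ freely chosen signs. This is an $(M+1)$-level network.
\item It is an \emph{SCNN with stream length $M$} if each $W_{ji}$ is a sum of $M$ random signs, each equal to $1$ with a freely chosen probability $p_{ji}$. The biases may also be random, with finitely many values. All signs and biases are independent.
\end{itemize}
The \emph{resolution} is $R=q^2$, $R=M^2$ and $R=M$, respectively.
\end{definition}

These are the ideal networks of \cite{wang}, with programmable biases and activations. Our constructions use only \emph{step neurons} $H(W\cdot x-\theta)$ with a fixed threshold $\theta$. Any sigmoidal activation with a large enough gain can take the place of $H$.

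\begin{definition}
Let $\E$ denote expectation over the streams, if they are random, and put $\bar F=\E F$. The \emph{worst-case error} of $F$ as an approximation of $f$ is $\max_x\big(\E(F(x)-f(x))^2\big)^{1/2}$. Its \emph{mean squared error} is $\E\|F-f\|^2$.
\end{definition}

\section{The Trade-off between Bit-Stream Length and Width}

We first prove the upper bounds. We then exhibit sinusoids that are almost orthogonal to all low-precision networks of moderate width, and finally transfer this fact to a single neuron.

\subsection{Approximation with Short Bit-Streams}

Everything in this subsection holds for both BNNs and SCNNs, with the corresponding value of $R$. Say that $f$ has \emph{mass} at most $K$ if $f=\int\bar h\,d\nu(h)$ for a signed measure $\nu$ of total variation at most $K$ on step neurons $h$ with stream length $M$. For an SCNN, a neuron is specified by its probabilities and its threshold. Mass is subadditive, and the constant function $1$ has mass at most $1$.

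\begin{lemma}\label{lem:sample}
If $f$ has mass at most $K$, then for every $N$ there is a network of $N$ step neurons, with output weights $\pm K/N$, whose worst-case error is at most $K\sqrt{5n/N}$.
\end{lemma}
\begin{proof}
The function $f/K$ is the expectation of $s\bar h$ for a random pair consisting of a sign $s$ and a neuron $h$. Draw $N$ independent pairs and put $F=\frac KN\sum_js_jh_j$. By Hoeffding's inequality, the probability that $|\bar F(x)-f(x)|>2K\sqrt{n/N}$ for some $x$ is at most $2^{n+1}e^{-2n}<1$. Fix pairs for which this does not happen. The streams contribute a variance of at most $K^2/N$ at each $x$.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $0<T\le\pi M/4$, $\xi\in[-T,T]^n$ and $\beta\in\mathbb R$. Then $\sin(\xi\cdot x+\beta)$ has mass at most $(1+2nT)\,e^{nT^2/R}$.
\end{lemma}
\begin{proof}
Put $\tau=T/M$. Since $\tau\le\pi/4$, we have $\cos\tau\ge e^{-\tau^2}$. We choose independent random weights $W_i$ such that
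\begin{equation}\label{eq:phase}
\E e^{\ii\tau W_i}=\rho_ie^{\ii\xi_i}\qquad\text{with}\qquad\rho_i\ge e^{-T^2/R}.
\end{equation}

For a BNN, the points $e^{\ii\tau k}$ with $k\in\{-M,-M+2,\dots,M\}$ divide the arc $[-T,T]$ into pieces of length $2\tau$. The ray in direction $e^{\ii\xi_i}$ meets the chord of one piece at distance at least $\cos\tau$ from the origin. Let $W_i$ take the two corresponding values of $k$, with the probabilities that produce this point of the chord.

For an SCNN, signs with mean $m$ give $\E e^{\ii\tau W_i}=(\cos\tau+\ii m\sin\tau)^M$. The modulus is at least $e^{-M\tau^2}$. The argument runs continuously from $-T$ to $T$ as $m$ runs from $-1$ to $1$, so some $m$ gives \eqref{eq:phase}.

Because $x_i=\pm1$, equation \eqref{eq:phase} and its conjugate imply
\[
\sin(\xi\cdot x+\beta)=\Big(\prod_i\rho_i\Big)^{-1}\,\E\sin(\tau W\cdot x+\beta).
\]
Finally, for $|z|\le nM$,
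\[
\sin(\tau z+\beta)=\sin(\beta-nT)+\int_{-nM}^{nM}\tau\cos(\tau\theta+\beta)\,H(z-\theta)\,d\theta .
\]
This is a combination of steps with total weight at most $1+2nT$. Apply it to $z=W\cdot x$.
\end{proof}

To pass from sinusoids to neurons, we use the truncated Dirichlet integral
\[
D_{\delta,T}(u)=\frac12+\frac1\pi\int_\delta^T\frac{\sin tu}{t}\,dt,\qquad 0<\delta<T .
\]
From $\big|\int_y^\infty\frac{\sin s}{s}\,ds\big|\le\min(\pi/2,\,2/y)$ we obtain
\begin{equation}\label{eq:dirichlet}
|D_{\delta,T}(u)-H(u)|\le\min\Big(1,\frac1{T|u|}\Big)+\delta|u| .
\end{equation}

\begin{theorem}[Upper bound on the width]\label{thm:upper}
Let $G$ be a real network of output weight $V\ge1$, and let $0<\epsilon<1/2$. For every $M\ge1$, there are a BNN and an SCNN with stream length $M$ that approximate $G$ with worst-case error at most $\epsilon$, using
\[
N\le C\,\frac{V^2}{\epsilon^2}\,n^3\Big(n\ln n+\ln\frac V\epsilon\Big)^2\,e^{5n/R}
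\]
step neurons. For $M\ge2$, all output weights have one absolute value, which depends only on $n,R,V,\epsilon$.
\end{theorem}
\begin{proof}
For $M=1$, use the $2^n$ neurons $H(v\cdot x-n)$, $v\in\{-1,1\}^n$, with output weights $G(v)$. Now let $M\ge2$.

Each $\sigma_j(w_j\cdot x+b_j)$ is the average, over $s\in[0,1]$, of the indicators of $\sigma_j(w_j\cdot x+b_j)>s$. These indicators are threshold functions. By \cite{muroga}, each of them equals $H(u(x))$ for an affine function $u$ with $1\le|u(x)|\le U$ on the cube, where $U=e^{Cn\ln n}$. Replace it by $D_{\delta,T}(u(x))$ with $T=4V/\epsilon$ and $\delta=\epsilon/(4VU)$. By \eqref{eq:dirichlet}, this changes $G$ by at most $\epsilon/2$ at every input.

Adding $\pi$ to one coefficient $\xi_i$ only changes the sign of $\sin(\xi\cdot x+\beta)$ on the cube. Hence every $\sin(tu(x))$ equals $\pm\sin(\xi\cdot x+\beta)$ for some $\xi\in[-\pi/2,\pi/2]^n$, however large the weights are. By Lemma~\ref{lem:phase}, it has mass at most $(1+\pi n)e^{\pi^2n/(4R)}$. The modified network therefore has mass at most
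\[
K=V\Big(\frac12+\frac{1+\pi n}{\pi}\,e^{\pi^2n/(4R)}\ln\frac T\delta\Big).
\]
Apply Lemma~\ref{lem:sample} with $N=\lceil20nK^2/\epsilon^2\rceil$, and note that $\pi^2/2<5$.
\end{proof}

With fewer neurons we keep only the low frequencies.

\begin{theorem}[Upper bound on the mean squared error]\label{thm:upperavg}
Suppose $n^{10}\le N\le e^{n/R}$. Every regular neuron is approximated by a BNN, or an SCNN, with $N$ neurons and mean squared error at most $C/\sqrt{R\ln N}$.
\end{theorem}
\begin{proof}
Write $u=w\cdot x-\theta$. We may assume $|\theta|\le n$, since otherwise the neuron is constant. Put $T=\frac12\sqrt{(R\ln N)/n}\le\frac12$ and $\delta=n^{-2}$.

The Berry--Esseen theorem gives $\Pr_x(|u|\le r)\le Cr/\sqrt n$ for all $r\ge1$. Summing over $r=2^k/T$, $k\ge0$, in \eqref{eq:dirichlet} yields
\[
\|D_{\delta,T}(u)-H(u)\|^2\le \frac{C}{T\sqrt n}+\frac C{n^2}.
\]
By Lemma~\ref{lem:phase}, $D_{\delta,T}(u)$ has mass at most $C(n\ln n)N^{1/4}$. Lemma~\ref{lem:sample} then adds a squared error of at most $Cn^3(\ln n)^2/\sqrt N\le C/n$. Since $R\ln N\le n$, all these terms are at most $C/\sqrt{R\ln N}$.
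\end{proof}

\subsection{Sinusoids That BNNs Cannot Approximate}

Let $Q\ge2$ be an integer. Call $a\in\{1,\dots,Q\}^n$ \emph{balanced} if no value occurs more than $5n/(4Q)$ times. Fix a balanced $a$ and put
\[
\chi_t(x)=e^{\ii t\,a\cdot x},\qquad |t|\le1/Q .
\]

A \emph{matching} is a set of disjoint pairs of input positions. Given a matching and a colouring $\kappa$ of the positions, let $A_\kappa$ be the operator that exchanges the two inputs of each monochromatic pair independently with probability $1/2$, and averages.

\begin{lemma}\label{lem:proj}
Fix a matching. For every colouring $\kappa$,
\begin{equation}\label{eq:product}
\|A_\kappa\chi_t\|^2\le\prod_{\{i,k\}}\Big(1-\frac{t^2(a_i-a_k)^2}{3}\Big),
\end{equation}
where the product is over the monochromatic pairs of the matching. If $F=\sum_jg_j$ and $A_{\kappa_j}g_j=g_j$ for colourings $\kappa_j$, then
\begin{equation}\label{eq:proj}
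|\ip F{\chi_t}|^2\le\|F\|^2\sum_j\|A_{\kappa_j}\chi_t\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Both $\chi_t$ and $A_\kappa$ factor over the pairs and the unmatched positions. On a monochromatic pair, the averaged factor has modulus $1$ when $x_i=x_k$ and equals $\cos t(a_i-a_k)$ otherwise. Its squared norm is $1-\frac12\sin^2t(a_i-a_k)$. Since $\sin^2y\ge2y^2/3$ for $|y|\le1$, we get \eqref{eq:product}.

The operators $A_{\kappa_j}$ are orthogonal projections. They commute because they use the same matching. Thus $P=I-\prod_j(I-A_{\kappa_j})$ is an orthogonal projection, and simultaneous diagonalization shows that $P\le\sum_jA_{\kappa_j}$. It fixes every $g_j$, and hence $F$. Therefore $|\ip F{\chi_t}|\le\|F\|\,\|P\chi_t\|$, which gives \eqref{eq:proj}.
\end{proof}

Inequality \eqref{eq:proj} involves the norm of $F$ but not the norms of its terms. This is why the output weights may be unbounded. We now need one matching that serves all the neurons. We pair positions with probability inversely proportional to $(a_i-a_k)^2$, which cancels the factor in \eqref{eq:product}.

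\begin{lemma}\label{lem:match}
Let $\kappa_1,\dots,\kappa_N$ be colourings, each with at most $Q/2$ colours. For every $|t|\le1/Q$ there is a matching with
\[
\sum_{j}\|A_{\kappa_j}\chi_t\|^2\le Ne^{-nt^2/600}.
\]
\end{lemma}
\begin{proof}
Give each ordered pair $(i,k)$ with $a_i\ne a_k$ the probability $Z^{-1}(a_i-a_k)^{-2}$. Since $a$ is balanced,
\[
Z\le n\cdot\frac{5n}{4Q}\cdot\frac{\pi^2}3\le\frac{5n^2}Q .
\]
Draw $\lceil n/16\rceil$ pairs independently, and keep each one that is disjoint from those already kept.

Fix one of the colourings. Before any draw, the number of unused positions is $m\ge7n/8$. Count ordered pairs of unused positions, allowing $i=k$. At least $2m^2/Q$ of them are monochromatic, by the Cauchy--Schwarz inequality. At most $5mn/(4Q)$ have $a_i=a_k$. So the number of monochromatic pairs with $a_i\ne a_k$ is at least
\[
\frac mQ\Big(2m-\frac{5n}4\Big)\ge\frac{7n^2}{16Q}.
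\]
Conditionally on the earlier draws, the factor that this draw contributes to \eqref{eq:product} therefore has expectation at most
\[
1-\frac{t^2}{3Z}\cdot\frac{7n^2}{16Q}\le1-\frac{7t^2}{240}.
\]
The expectation of $\|A_{\kappa_j}\chi_t\|^2$ is thus at most $e^{-7nt^2/3840}\le e^{-nt^2/600}$. Sum over $j$ and choose a matching that is no worse than the average.
\end{proof}

\begin{theorem}\label{thm:bnn}
Let $Q=2q$ and let $a$ be balanced. Every $q$-level network $F$ with $N$ neurons satisfies
\[
|\ip F{\chi_t}|\le\sqrt N\,e^{-nt^2/1200}\,\|F\|\qquad\text{for all }|t|\le1/Q .
\]
\end{theorem}
\begin{proof}
For neuron $j$, colour position $i$ by $W_{ji}$. The neuron is unchanged when two inputs of the same colour are exchanged. Apply Lemmas~\ref{lem:proj} and~\ref{lem:match}.
\end{proof}

\subsection{Sinusoids That SCNNs Cannot Approximate}

A realization of an SCNN has up to $M+1$ levels. We show that it nevertheless behaves like a network with $O(\sqrt M)$ levels. Throughout this subsection $a$ is balanced, $|t|\le1/Q$, and
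\begin{equation}\label{eq:sccond}
Q=\lceil50\sqrt M\rceil,\qquad(M+1)\ln Q\le n/60 .
\end{equation}
Put $\eta=e^{-nt^2/1200}$. Let $g$ be one term of \eqref{eq:net}, including its output weight. Write $W$ for its random weight vector, $p_i$ for its probabilities, and $s^2=\E\|g-\bar g\|^2$.

\begin{lemma}\label{lem:fluct}
For every permutation $\pi$ of the inputs, $\E|\ip{g-\bar g}{\chi_t\circ\pi}|\le3s\eta$.
\end{lemma}
\begin{proof}
A permuted balanced vector is balanced, so we may take $\pi$ to be the identity. By Stirling's formula, the Shtarkov sum \cite{shtarkov} of the binomial family satisfies
\[
\sum_{k=0}^M\max_p\binom Mkp^k(1-p)^{M-k}\le2+\sum_{k=1}^{M-1}\sqrt{\frac{M}{2\pi k(M-k)}}\le4\sqrt M .
\]
Fix a map $\varphi$ from the $M+1$ possible weights to $\{1,\dots,Q\}$. The expected number of positions with $\varphi(W_i)=a_i$ is at most $\frac{5n}{4Q}\cdot4\sqrt M\le n/10$. By Hoeffding's inequality, this number exceeds $7n/30$ with probability at most $e^{-n/30}$. There are $Q^{M+1}$ maps. By \eqref{eq:sccond}, with probability at least $1-e^{-n/60}$ no map has more than $7n/30$ agreements. Call such a $W$ \emph{typical}.

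If $W$ is typical, every set of at least $n/3$ positions contains at least $n/20$ disjoint pairs with $W_i=W_k$ and $a_i\ne a_k$. Otherwise, removing a maximal family of such pairs would leave more than $n/3-n/10=7n/30$ positions on which $a_i$ is a function of $W_i$.

Let $\tilde g$ be an independent copy of $g$, with weights $\tilde W$. Suppose both weight vectors are typical. Take such pairs for $W$ among the first $\lfloor n/2\rfloor$ positions and for $\tilde W$ among the others. Together they form a matching. Lemma~\ref{lem:proj}, with the colourings $W$ and $\tilde W$, gives
\[
|\ip{g-\tilde g}{\chi_t}|^2\le2e^{-nt^2/60}\,\|g-\tilde g\|^2 .
\]
If either vector is atypical, the same bound holds with factor $1$. By the inequalities of Jensen and Cauchy--Schwarz,
\[
\E|\ip{g-\bar g}{\chi_t}|\le\E|\ip{g-\tilde g}{\chi_t}|\le\sqrt2\,s\,\big(2e^{-nt^2/60}+2e^{-n/60}\big)^{1/2}\le3s\eta .\qedhere
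\]
\end{proof}

Write $p_i=\sin^2\vartheta_i$ with $\vartheta_i\in[0,\pi/2]$. Divide $[0,\pi/2]$ into $\lceil\pi\sqrt M\rceil\le Q/2$ intervals of length at most $1/(2\sqrt M)$. Let $\kappa$ colour position $i$ by the interval containing $\vartheta_i$. The mean $\bar g$ need not be symmetric under this colouring, but its asymmetric part is controlled by the noise $s$.

\begin{lemma}\label{lem:mean}
For every matching, the function $r=\bar g-A_\kappa\bar g$ satisfies $\|r\|\le3ns$ and $|\ip r{\chi_t}|\le9ns\eta$.
\end{lemma}
\begin{proof}
Let $\varsigma$ exchange two positions $i,k$ of the same colour. The Hellinger affinity of the laws of $W_i$ and $W_k$ is $\cos^M(\vartheta_i-\vartheta_k)\ge7/8$. The laws of $W$ and $\varsigma W$ therefore have total variation distance at most $\sqrt{1-(7/8)^4}<2/3$. So we can couple two copies $g',g''$ of $g$, with a common bias, such that $g''=g'\circ\varsigma$ with probability at least $1/3$. On that event,
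\[
\bar g\circ\varsigma-\bar g=(g''-\bar g)-(g'-\bar g)\circ\varsigma .
\]
The left side is not random. Taking expectations over the event and using Lemma~\ref{lem:fluct}, we get, for every permutation $\pi$,
\[
\|\bar g\circ\varsigma-\bar g\|\le6s,\qquad|\ip{\bar g\circ\varsigma-\bar g}{\chi_t\circ\pi}|\le18s\eta .
\]
Now $r$ is an average of differences $\bar g-\bar g\circ\varsigma_1\circ\cdots\circ\varsigma_\ell$ with $\ell\le n/2$. Each difference telescopes into $\ell$ permuted copies of functions $\bar g-\bar g\circ\varsigma$. Both bounds follow.
\end{proof}

\begin{theorem}\label{thm:scnn}
Assume \eqref{eq:sccond} and let $a$ be balanced. Every SCNN $F$ with stream length $M$ and $N$ neurons satisfies
\[
|\ip{\bar F}{\chi_t}|\le13\,nN\,e^{-nt^2/1200}\,\big(\E\|F\|^2\big)^{1/2}\qquad\text{for all }|t|\le1/Q .
\]
\end{theorem}
\begin{proof}
Attach the index $j$ to the objects above, and put $B^2=\E\|F\|^2$. The neurons are independent, so $B^2=\|\bar F\|^2+\sum_js_j^2$. In particular $\sum_js_j\le\sqrt NB$.

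Take the matching of Lemma~\ref{lem:match} for the colourings $\kappa_j$, and write $\bar F=F_0+\sum_jr_j$ with $F_0=\sum_jA_{\kappa_j}\bar g_j$. Lemma~\ref{lem:mean} gives $\|F_0\|\le(1+3n\sqrt N)B$. Applying \eqref{eq:proj} to $F_0$ and Lemma~\ref{lem:mean} to each $r_j$,
\[
|\ip{\bar F}{\chi_t}|\le(1+3n\sqrt N)B\sqrt N\eta+9n\sqrt NB\eta\le13nNB\eta .\qedhere
\]
\end{proof}

\subsection{Lower Bounds for a Single Neuron}

We now treat all three kinds of network together. For a $q$-level network, put $Q=2q$ and $J=\sqrt N$. A BNN is the case $q=M+1$. For an SCNN, put $Q=\lceil50\sqrt M\rceil$ and $J=13nN$. In every case $\sqrt R\le Q\le51\sqrt R$.

Choose $a_i\in\{1,\dots,Q\}$ with $a_i\equiv i\pmod Q$, and define
\[
u(x)=a\cdot x,\qquad f_\theta(x)=H(u(x)-\theta).
\]
Call the parameters \emph{admissible} if $n\ge4Q$ and, for an SCNN, \eqref{eq:sccond} holds. In that case $a$ is balanced. Moreover $\|a/Q\|_2^2\ge\lfloor n/Q\rfloor Q/3\ge n/4$, so every $f_\theta$ is regular.

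\begin{lemma}\label{lem:test}
For every $0<\epsilon<1/2$ there are constants $\gamma,\Lambda,\lambda,C_\epsilon>0$ and a real Schwartz function $\Psi$, all depending only on $\epsilon$, with the following properties.
\begin{enumerate}
\item[(i)] $\int|\Psi|=1$, and $\int_0^y\Psi\ge\epsilon+\lambda$ for all $y\ge\Lambda$.
\item[(ii)] Let the parameters be admissible, let $0<T\le1/Q$, and put $\psi_\theta(x)=T\,\Psi\big(T(u(x)-\theta)\big)$. Every network with $N$ neurons and $\E\|F\|^2\le4$ satisfies, for all $\theta$,
\[
|\ip{\bar F}{\psi_\theta}|\le C_\epsilon\,TJ\,e^{-\gamma^2nT^2/1200}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take a nonzero real even Schwartz function $\phi$ whose Fourier transform is supported in $[-1/2,1/2]$. Scale it so that $\Psi_0(y)=y\phi(y)^2$ has $L^1$ norm $1$. Then $\int\Psi_0=0$ and $\int_0^\infty\Psi_0=1/2$.

Let $k$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$, and put $k_\gamma(y)=\gamma k(\gamma y)$. Since $\int\Psi_0=0$, the $L^1$ norm of $\Psi_0*k_\gamma$ tends to $0$ with $\gamma$. Let $\Psi$ be $\Psi_0-\Psi_0*k_\gamma$, normalized in $L^1$. For small $\gamma$ we have $\int_0^\infty\Psi>\epsilon$, which gives (i).

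The Fourier transform $\hat\Psi$ is supported in $\gamma\le|\omega|\le1$, and
\[
\psi_\theta=\frac T{2\pi}\int\hat\Psi(\omega)\,e^{-\ii\omega T\theta}\,\chi_{\omega T}\,d\omega .
\]
So (ii) follows from Theorem~\ref{thm:bnn} or Theorem~\ref{thm:scnn}.
\end{proof}

We shall integrate over the threshold, using the identity
\begin{equation}\label{eq:theta}
\int_{-L}^Lf_\theta(x)\psi_\theta(x)\,d\theta=\int_0^{T(u(x)+L)}\Psi\qquad\text{when }|u(x)|\le L .
\end{equation}
There are only finitely many distinct functions $f_\theta$, so their approximations can be chosen piecewise constant in $\theta$.

\begin{theorem}[Lower bound on the width]\label{thm:lower}
For every $0<\epsilon<1/2$ there is $c_\epsilon>0$ such that the following holds for $q$-level networks, BNNs and SCNNs, and for all $n$ and $R$. There is a threshold neuron with weights in $\{1,\dots,Q\}$ for which every network with worst-case error at most $\epsilon$ has
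\[
N\ge c_\epsilon\,n^{-2}\,e^{c_\epsilon n/R}.
\]
\end{theorem}
\begin{proof}
If the parameters are not admissible, then $n/R\le C\ln n$, and the bound is trivial for small $c_\epsilon$. Assume they are admissible, and suppose that every $f_\theta$ has a network $F_\theta$ with $N$ neurons and worst-case error at most $\epsilon$. Then $|\bar F_\theta-f_\theta|\le\epsilon$ everywhere and $\E\|F_\theta\|^2\le4$.

Take $T=1/Q$ and $L=(n+\Lambda)Q$. Since $|u|\le nQ$, identity \eqref{eq:theta} and Lemma~\ref{lem:test}(i) give
\[
\int_{-L}^L\ip{\bar F_\theta}{\psi_\theta}\,d\theta\ge(\epsilon+\lambda)-\epsilon=\lambda .
\]
By Lemma~\ref{lem:test}(ii), the left side is at most $2(n+\Lambda)C_\epsilon J\,e^{-\gamma^2n/(1200Q^2)}$. Substitute the value of $J$ and use $Q\le51\sqrt R$.
\end{proof}

\begin{theorem}[Lower bound on the mean squared error]\label{thm:loweravg}
There is $c>0$ such that the following holds for $q$-level networks, BNNs and SCNNs whenever $\ln(nN)\le cn/R$. For some regular neuron, every network with $N$ neurons has mean squared error at least
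\[
\frac{c}{\sqrt{R\ln(nN)}}.
\]
For $q$-level networks the bound improves to $c/\big(q\sqrt{\ln(qN)}\big)$, which does not depend on $n$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:test} with $\epsilon=1/4$. Put
\[
T=C_1\sqrt{\ln(QJ)/n},\qquad L=(10+\Lambda)Q\sqrt n,
\]
where $C_1\ge1$ is a large constant chosen below. If $c$ is small in terms of $C_1$, the hypothesis implies that the parameters are admissible and that $T\le1/Q$. Suppose that every $f_\theta$ has a network $F_\theta$ with $N$ neurons and mean squared error at most $\Delta^2\le1$.

By Chebyshev's inequality, $|u(x)|\le10Q\sqrt n$ for at least $99\%$ of the inputs. For these inputs the integral in \eqref{eq:theta} is at least $1/4$. For the others, its left side is at least $-1$. Hence
\[
\int_{-L}^L\ip{f_\theta}{\psi_\theta}\,d\theta\ge\frac15 .
\]
Since $QJ\ge4$, Lemma~\ref{lem:test}(ii) gives, for large $C_1$,
\[
\Big|\int_{-L}^L\ip{\bar F_\theta}{\psi_\theta}\,d\theta\Big|\le C\,C_1\sqrt{\ln(QJ)}\;(QJ)^{1-\gamma^2C_1^2/1200}\le\frac1{10}.
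\]
Subtract these inequalities and apply Cauchy--Schwarz. Using $\|f_\theta-\bar F_\theta\|\le\Delta$ and $\int_{\mathbb R}\|\psi_\theta\|^2d\theta=T\int\Psi^2$, we obtain
\[
\frac1{10}\le\Delta\Big(2LT\int\Psi^2\Big)^{1/2}.
\]
Thus $\Delta^2\ge c/\big(Q\sqrt{\ln(QJ)}\big)$, which implies both claims.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the first row of the table in Section~1. Theorems~\ref{thm:upperavg} and~\ref{thm:loweravg} give the last row, for $n^{10}\le N\le e^{cn/R}$.

\section{Energy Complexity and Hardware Design Implications}

\subsection{Energy Complexity Analysis}

As in \cite{wang}, we measure energy by the number $nMN$ of single-bit multiplications.

\begin{corollary}[Critical stream length]\label{cor:critical}
Let $M=M(n)$ be polynomially bounded. BNNs with stream length $M$ can approximate all real networks of polynomial output weight, with polynomial energy and worst-case error $1/3$, if and only if $M=\Omega(\sqrt{n/\log n})$. For SCNNs the condition is $M=\Omega(n/\log n)$. Under these conditions, any inverse polynomial error is also attainable with polynomial energy.
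\end{corollary}
\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the condition in both cases is $n/R=O(\log n)$.
\end{proof}

This refines the equivalence proposed in \cite{wang}. A realization of an SCNN is a BNN with the same $M$, but identically distributed bits cannot be programmed to produce a prescribed pattern. In the worst case over real networks, a BNN with length $M$ corresponds to an SCNN with length $\Theta(M^2)$. At equal lengths the energies can differ exponentially. Indeed, for large even $M$ we have $2\lceil50\sqrt M\rceil\le M$. The hard neuron for SCNNs in Theorem~\ref{thm:lower}, with its weights doubled, is then a \emph{single} BNN neuron. An SCNN of the same length needs $\Omega(n^{-2})\,e^{\Omega(n/M)}$ neurons to approximate it.

The BNN threshold also governs classification, and identifies the weights needed in the circuit class of \cite{ghr}.

\begin{corollary}
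Consider the Boolean functions computed by depth-two threshold circuits of polynomial size with polynomially bounded integer weights. Restricting the bottom weights to $[-M,M]$, where $M=M(n)\ge1$ is an integer, leaves this class unchanged if and only if $M=\Omega(\sqrt{n/\log n})$.
\end{corollary}
\begin{proof}
For sufficiency, apply Theorem~\ref{thm:upper} with $\epsilon=1/3$ to the integer sum entering the top gate.

For necessity, suppose $n/(M^2\ln n)\to\infty$ along a subsequence. Put $q=2M+1$ and $Q=2q$. One of $\cos(u/Q)$ and $\sin(u/Q)$, say $v$, has $\|v\|^2\ge1/2$. Its sign is a function of the integer $u\in[-nQ,nQ]$, so it belongs to the class. A restricted circuit for it gives a $q$-level network $F$ with $N$ and $\|F\|$ polynomially bounded and $Fv\ge|v|/2$ everywhere. Then $\ip Fv\ge1/4$, contradicting Theorem~\ref{thm:bnn}.
\end{proof}

\subsection{Hardware Design Implications}

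\emph{Width is a poor substitute for precision.} With $b$-bit weights, the optimal error in Theorems~\ref{thm:upperavg} and~\ref{thm:loweravg} has order $2^{-b}/\sqrt{\ln N}$. Replacing one neuron by $N$ neurons is therefore worth $\frac12\log_2\ln N+O(1)$ bits. Floating-point formats and a separate codebook for each neuron do not change this, since they give $2^b$-level networks. One additional bit can be worth far more: the hard neuron for $b$-bit networks in Theorem~\ref{thm:lower} has $(b+1)$-bit weights.

\emph{Real inputs.} If each input is a $\beta$-bit fixed-point number, a real network is also a real network of the $n\beta$ input bits. Theorem~\ref{thm:upper} applies with $n\beta$ in place of $n$. In the other direction, a different encoding cannot evade the BNN lower bound. Suppose each $x_i\in\{-1,1\}$ is encoded by $M$ bits in any fixed way. Its contribution to a neuron is a constant plus $W_ix_i$ for an integer $|W_i|\le M$, so the network has $2M+1$ levels.

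\emph{Deep networks.} Practical BNNs often keep the first layer at higher precision \cite{xnor}. The next statement shows that, at constant depth, no other hidden layer needs it.

\begin{corollary}
Fix $d$. Consider a layered network of $S$ threshold neurons in $d$ hidden layers, with arbitrary real weights and a linear output of weight $V\ge1$. For $0<\epsilon<1/2$, it is approximated within $\epsilon$ on every input by a network with $d$ hidden layers and $\mathrm{poly}(n,S,V/\epsilon)$ neurons. The first layer is a BNN layer with $M=\lceil\sqrt{n/\ln n}\,\rceil$, and all later hidden weights lie in $\{-1,0,1\}$.
\end{corollary}
\begin{proof}
We use the layer-merging argument of \cite{ghr}, and assume $S\ge2$. We claim that each original neuron of layer $k$ is uniformly within $\zeta$ of a scalar times a signed sum of layer-$k$ neurons of the required kind. The construction has size $\mathrm{poly}(n,S,1/\zeta)$, and the scalar is the same throughout the layer. For $k=1$ this is Theorem~\ref{thm:upper}.

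For layer $k+1$, regard the outputs of layer $k$ as a vector $y\in\{-1,1\}^S$, padded if necessary. Apply Theorem~\ref{thm:upper} with stream length $S$. This gives polynomially many neurons $H(W\cdot y-\theta)$ with integers $|W_i|\le S$, and we may take each $\theta$ to be a half-integer. Their values do not change when each $y_i$ is replaced by an approximation with error below $1/(2S^2)$. Substitute the approximations given by the claim for layer $k$, divide by the common scalar, and realize the integer weights by duplicating neurons. This proves the claim. Finally take $\zeta=\epsilon/V$ in layer $d$.
\end{proof}

\section{Conclusion}

We have determined how bit-stream length trades against width in networks with one hidden layer. The trade-off is governed by the resolution $R$, which is $M^2$ for BNNs and $M$ for SCNNs. Reproducing real networks on every input takes width $e^{\Theta(n/R)}$ up to polynomial factors. Below that width, the mean squared error for a regular neuron decays like $1/\sqrt{R\log N}$.

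The constants in the exponents are not determined, and the SCNN lower bound assumes independent streams. The lower bounds are also specific to one hidden layer, since an additional layer can copy the inputs and so lengthen the streams. Finding the exact exponents, and the trade-off for classification with exponentially small margins, remain open.

\end{document}
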